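# A Polynomial-Time Approximation Scheme for the Geometric Unique Coverage Problem on Disks and Squares of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points and a family of disks in the plane, the unique coverage problem asks for a subfamily that maximizes the number of points lying in exactly one chosen disk. We give a deterministic polynomial-time approximation scheme for this problem, with no restriction on the radii or on the number of disks through a point. To our knowledge, the best previous ratios were $O(\log n)$ for arbitrary disks and $4.31$ for unit disks. The scheme also applies to axis-parallel squares of arbitrary sizes, which extends the result of Ito et al. (2016) for unit squares. Points may carry non-negative profits, but we do not treat costs on the objects. Our main tool is a bounded-degree graph on a planar point set that contains the Delaunay edges of every subset, except those incident to a small fraction of the points.

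## 1. Introduction

Let $\mathcal P$ be a set of $n$ points and $\mathcal D$ a family of disks in the plane. For $\mathcal C\subseteq\mathcal D$, let $\mathsf{profit}(\mathcal P,\mathcal C)$ be the number of points of $\mathcal P$ that lie in exactly one disk of $\mathcal C$. Such points are *uniquely covered*. The *unique disk coverage problem* is to maximize this number, and we write $\mathrm{OPT}$ for the maximum. An $\alpha$-approximation algorithm returns a solution of profit at least $\mathrm{OPT}/\alpha$.

The *unique square coverage problem* is the same problem for axis-parallel squares. In both problems the objects have arbitrary sizes. In the *weighted* versions, each point has a non-negative profit, and we maximize the total profit of the uniquely covered points.

### 1.1. Past work and motivation

Demaine et al. [9] introduced unique coverage for general set systems and gave an $O(\log n)$-approximation algorithm. Erlebach and van Leeuwen [11] began the study of geometric instances. In their model, a disk is the range of a possible base station, and a customer within range of two active stations suffers interference. They proved NP-hardness for unit disks and gave an $18$-approximation algorithm. For disks of arbitrary sizes, they gave an asymptotic approximation scheme under the assumption of bounded ply, that is, when each point of the plane lies in a bounded number of input disks.

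For unit squares, van Leeuwen [20] obtained the ratio $2+\varepsilon$. Ito, Nakano, Okamoto, Otachi, Uehara, Uno and Uno [15] then gave a polynomial-time approximation scheme (PTAS), and Chan and Hu [6] gave a second one. For unit disks, Ito et al. [14] reached the ratio $4.31$, and in [15] they explain why their method stops short of a PTAS there. These algorithms cut the plane into strips or cells whose size is tied to the common size of the objects. For arbitrary disks or squares, we know of no earlier polynomial-time ratio better than $O(\log n)$.

Local search gives PTASs for related problems on arbitrary disks, such as hitting set [19] and maximum coverage [7]. Its analysis uses the fact that adding an object never destroys coverage, which fails for unique coverage. Separators drawn on an optimal solution give approximation schemes for many packing and covering problems [1, 18], but those schemes take quasi-polynomial time.

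### 1.2. Contribution of the paper

We give a PTAS for the unique disk coverage problem and the unique square coverage problem, and for their weighted versions. Both problems are strongly NP-hard already for unit objects [11, 20], so they have no fully polynomial scheme unless $\mathrm P=\mathrm{NP}$.

We follow the separator framework of Adamaszek, Har-Peled and Wiese [1] and of Mustafa, Raman and Ray [18]. In it, a separating curve needs about $(\log n)/\varepsilon$ vertices, and naming each vertex takes $\Theta(\log n)$ bits. We show that for unique coverage $O(1)$ bits per vertex suffice on average. The number of subproblems then becomes polynomial, much as with Arora's portals [3]. The main new ingredient is Lemma 3.1, which predicts the Delaunay edges of an unknown subset of a known point set.

We also use known techniques: random sampling [8] with limited independence [17], separators with vertex costs [2, 10], alternately balanced cuts [16], and a potential argument in the style of weak regularity [12].

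## 2. Main result

**Theorem 2.1.** *For every fixed $\varepsilon>0$, the unique disk coverage problem has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm. Its running time on an input $I$ is $f(\varepsilon)\,|I|^{O(1/\varepsilon)}$ for some function $f$.*

This section derives the theorem from a structural statement, Lemma 2.4, which is proved in Section 3.

### 2.1. Preliminaries

The input is rational and $0<\varepsilon\le1$. We may assume that every point lies in some disk, and that no two disks contain the same set of points. Hence $|\mathcal D|=O(n^3)$. By replacing every point with equally many copies, we may assume that $n$ exceeds any desired function of $\varepsilon$. Put
$$L=\log_2 n,\qquad \ell=\log_2L,\qquad \delta=L^{-6}.$$
All constants hidden in $O(\cdot)$ are absolute.

Enlarge the disks slightly and perturb the points, without changing any incidence. Let $\Delta$ be a triangle containing all input disks, and let $\mathcal P^+$ consist of $\mathcal P$ and the corners of $\Delta$. We may assume that no three points of $\mathcal P^+$ are collinear and no four are cocircular. From now on, all disks are open.

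A *circumdisk* is a disk with three points of $\mathcal P^+$ on its boundary, and $D_T$ denotes the circumdisk of a triangle $T$. The *diametral disk* of $ab$ is the disk with diameter $ab$. Two points are in the same *class* with respect to a family of disks if they lie in the same members. For a function $x$ on points, $x(Y)$ denotes its sum over the points in $Y$.

Besides the standard properties of Delaunay triangulations [4], we use three elementary facts.

- **(G1)** If two disks have $a$ and $b$ on their boundaries, then on each side of the line $ab$ one contains the other. The order is opposite on the two sides.
- **(G2)** For distinct disks $X$ and $W$, some affine function is negative on $X\setminus W$, non-positive on $\overline X\setminus W$, and non-negative on $\overline W\setminus X$. (Take the difference of their power functions.)
- **(G3)** The plane around any point $o$ can be divided into $O(1)$ cones such that $|ab|<\max\{|oa|,|ob|\}$ whenever $a$ and $b$ lie in one cone. If $o$ lies in the diametral disk of $ab$, then $|oa|,|ob|<|ab|$, so $a$ and $b$ lie in different cones.

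**Lemma 2.2** (Demaine et al. [9])**.** $n=O(L\cdot\mathrm{OPT})$.

*Proof.* For some $i$, there are $\Omega(n/L)$ points that each lie in between $2^i$ and $2^{i+1}$ disks. Choose each disk independently with probability $2^{-i-1}$. Each of these points is then uniquely covered with probability at least $1/8$. □

Given $X\subseteq\mathcal P$ and a finite family of disks, greedily select a maximal subfamily in which any two members differ on more than $\delta|X|$ points of $X$. We call its members the *representatives on $X$*. Every disk of the family differs from some representative on at most $\delta|X|$ points of $X$. Disks have VC-dimension three, so Haussler's packing lemma [13] bounds the number of representatives by $O(\delta^{-3})=2^{O(\ell)}$.

### 2.2. Frames and hierarchies

A *fence* is a segment with both ends in $\mathcal P^+$, together with a disk that has both ends on its boundary. The ends are its *posts*, and the disk is its *witness*. The sides of $\Delta$ also count as fences, with the empty set as witness. A set of fences on distinct segments is *valid* if no post lies in a witness. Valid fences are Delaunay edges of their posts, so they do not cross.

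A *frame* $F$ is a valid set of fences in which every post has even degree. Its *interior* is the bounded open set given by the even–odd rule. Let $\mathcal P(F)$ be the set of points of $\mathcal P$ that lie in this interior and in no witness of $F$. A disk is *admissible* for $F$ if it meets $\mathcal P(F)$ and contains no post of $F$.

**Lemma 2.3.** *Let $F$ be a frame contained in a valid set of fences.*

*(a) If a fence of this set avoids the interior of $F$, then its witness avoids $\mathcal P(F)$.*

*(b) If a point $q\in\mathcal P$ lies in a disk admissible for $F$ and in no witness of $F$, then $q\in\mathcal P(F)$.*

*Proof.* Suppose that one of the claims fails. In (a), the fence is then not in $F$; let $X$ be its witness and $q$ its midpoint. In (b), let $X$ be the admissible disk.

Take $p\in X\cap\mathcal P(F)$. The segment $pq$ meets a fence $ab$ of $F$ at a point other than $q$, and $ab$ is not a side of $\Delta$. Apply (G2) to $X$ and the witness of $ab$. The affine function is negative at $p$, non-positive at $q$, and non-negative on $ab$. This is a contradiction. □

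A *hierarchy* is a rooted binary tree of frames, all contained in one valid set of fences. Its root is the boundary of $\Delta$, and the two children $F_1,F_2$ of a node $F$ have disjoint interiors contained in the interior of $F$. Lemma 2.3 gives the following.

- **(H)** The sets $\mathcal P(F_1)$ and $\mathcal P(F_2)$ are disjoint subsets of $\mathcal P(F)$. An input disk admissible for $F_1$ is admissible for $F$ and avoids $\mathcal P(F_2)$, and symmetrically for $F_2$.

### 2.3. Restricting the problem to polynomially many frames

Fix an optimal solution $\mathcal C^*$ in which every disk uniquely covers some point. Let $S$ be its set of uniquely covered points. The *value* of $D\in\mathcal C^*$ is $|D\cap S|$, so the values sum to $\mathrm{OPT}$.

**Lemma 2.4.** *In time $n^{O(1/\varepsilon)}|I|^{O(1)}$, we can compute a family $\mathfrak F$ of frames and a number $g=O(L/(\varepsilon\ell))$ with the following property. There exist a set $\mathcal C'\subseteq\mathcal C^*$, a hierarchy of height $O(L^2)$ with all frames in $\mathfrak F$, and a set of its leaves, called final, such that:*

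*(i) for every node $F$, at most $g$ disks of $\mathcal C'$ meet $\mathcal P(F)$ and contain a post of $F$;*

*(ii) for every final leaf $F$, at most $g$ disks of $\mathcal C'$ meet $\mathcal P(F)$;*

*(iii) the sets $\mathcal P(F)$ of the final leaves together contain at least $(1-\varepsilon/4)\mathrm{OPT}$ points of $S$ that are covered by $\mathcal C'$.*

*Proof of Theorem 2.1.* We work with multisets of disks and write $+$ for their union. Multiplicities above two are reduced to two.

A *state* is a pair $(F,\Gamma)$, where $F\in\mathfrak F$ and $\Gamma$ consists of at most $g$ representatives of $\mathcal D$ on $\mathcal P(F)$. It stores a multiset $\mathcal C$ of input disks admissible for $F$, initially empty. The *score* of $\mathcal C$ is $\mathsf{profit}(\mathcal P(F),\Gamma+\mathcal C)$.

We make $O(L^2)$ passes. In each pass, every state examines all multisets $\mathcal C_1+\mathcal C_2+\mathcal N$ of the following form:

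- each $\mathcal C_i$ is empty or was stored by some state in the previous pass;
- $\mathcal N$ consists of at most $2g$ representatives, on $\mathcal P(F)$, of the input disks admissible for $F$.

Among those consisting of admissible disks, it stores one of largest score. Since $2^{O(g\ell)}=n^{O(1/\varepsilon)}$, the running time is as claimed.

For a node $F$ of the hierarchy, let $\mathsf{Out}(F)$ be the set of disks counted in (i), and put
$$\mathsf{val}_F(\mathcal C)=\mathsf{profit}(\mathcal P(F),\mathsf{Out}(F)+\mathcal C).$$
Associate with $F$ the state whose $\Gamma$ represents $\mathsf{Out}(F)$. Its score differs from $\mathsf{val}_F$ by at most $g\delta|\mathcal P(F)|$.

Let $F$ have children $F_1,F_2$, whose states store $\mathcal C_1,\mathcal C_2$. The disks of
$$\mathcal N=(\mathsf{Out}(F_1)\cup\mathsf{Out}(F_2))\setminus\mathsf{Out}(F)$$
are admissible for $F$. By (H), the disks of $\mathsf{Out}(F)\cup\mathcal N$ that meet $\mathcal P(F_i)$ are exactly those of $\mathsf{Out}(F_i)$. Also by (H), the disks of $\mathcal C_i$ are admissible for $F$ and avoid the points of the other child. Hence
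$$\mathsf{val}_F(\mathcal C_1+\mathcal C_2+\mathcal N)\ge\mathsf{val}_{F_1}(\mathcal C_1)+\mathsf{val}_{F_2}(\mathcal C_2).$$
At a final leaf, let $\mathcal N$ instead consist of the disks of $\mathcal C'$ admissible for $F$. Then $\mathsf{val}_F(\mathcal N)$ counts all points of that leaf mentioned in (iii).

At any node, replacing $\mathcal N$ by representatives and maximizing the score loses at most $4g\delta|\mathcal P(F)|$. Over the whole hierarchy, these losses sum to $O(g\delta nL^2)$, which is at most $\varepsilon\,\mathrm{OPT}/4$ by Lemma 2.2. Thus the root state, in which $\Gamma=\emptyset$, finally stores a multiset of profit at least $(1-\varepsilon/2)\mathrm{OPT}\ge\mathrm{OPT}/(1+\varepsilon)$. Removing all copies of its repeated disks does not decrease the profit. □

## 3. Construction of the hierarchy

This section proves Lemma 2.4 from three key lemmas, whose proofs are in Section 4. Only the family $\mathfrak F$ has to be computed, so the construction of the hierarchy may use $\mathcal C^*$ freely.

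### 3.1. Basic idea

Put $B=c_0L/\varepsilon$, where $c_0$ is a large constant. We go through the scales $\sigma=\ldots,4,2,1$. At scale $\sigma$, we sample about $\mathrm{OPT}/\sigma$ points and cut their Delaunay triangulation into regions with about $B^2$ vertices and $B$ boundary edges. This loses an $O(1/B)$ fraction of the optimum per scale, which is affordable. The task is to describe each boundary in $O(B)$ bits.

Lemma 3.1 does this if the sample is contained in a known set that is only a constant factor larger. However, the sample must follow the unknown set $S$, and $\mathcal P$ may be $\Theta(L)$ times larger than $S$. We therefore add to the description a coarse estimate of the density of $S$. When the estimate becomes inaccurate, we cut the regions into very small pieces and refine it. A potential argument shows that this happens only $\ell^{O(1)}$ times.

### 3.2. Key lemmas

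**Lemma 3.1.** *Given a point set $Q$ in general position and an integer $k\ge2$, we can construct in polynomial time a graph $E_k(Q)$ on $Q$, of maximum degree $k^{O(1)}$, with the following property. For every $Q'\subseteq Q$, some set of at most $|Q|/k$ points contains an end of every Delaunay edge of $Q'$ that is not in $E_k(Q)$.*

Below, $\|\cdot\|$ is the Euclidean norm of a vector. Loops and pairs of parallel edges count as cycles.

**Lemma 3.2.** *Let $H$ be a connected bridgeless plane multigraph with at least one edge, in which every face has length at most three. Give it non-negative edge weights and non-negative vertex costs $c$. Then $H$ has a simple cycle of cost at most $20\|c\|$ such that the edges strictly on either side carry at most $3/4$ of the weight.*

Fix a prime $q\in[n,2n]$. A *seed* is a polynomial $h$ of degree at most $14$ over $\mathbb F_q=\{0,\ldots,q-1\}$, and takes $O(L)$ bits. It assigns the number $U_p=(1+h(i))/q$ to the $i$-th point $p$ of $\mathcal P$. For a random seed, these numbers are $15$-wise independent.

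**Lemma 3.3.** *Let $A\subseteq\mathcal P^+$ contain the corners of $\Delta$, and let $x:\mathcal P\setminus A\to[0,1]$. For a random seed, the Delaunay triangles $T$ of $A\cup\{p:U_p\le x(p)\}$ satisfy*
$$\mathbb E\sum_T(1+x(D_T))^2=O(|A|+x(\mathcal P)).$$

### 3.3. Codes of frames

A *scale* is a power of two between $1$ and $n$, and a *context* is a function $\pi:\mathcal P\to[0,1]$. Given a scale $\sigma$ and a seed, the *global sample* is $\{p:U_p\le1/\sigma\}$. The *local sample* of $\pi$ is $\{p:U_p\le\pi(p)/\sigma\}$.

Apart from the sides of $\Delta$, every fence that we use has as its witness either its diametral disk or a circumdisk. In the second case, the third boundary point is the *apex* of the fence.

A *code* of a frame, in a given context, is a list of *arcs*. Each arc describes a path of fences. It begins with a header of $\Theta(L)$ bits giving its first post, a scale and a seed. Each successive fence $uv$, with $u$ already known, is written in one of three modes.

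- In *full* mode, we write the indices in $\mathcal P^+$ of $v$ and of the apex, if any.
- In *global* mode, we write each of these points as an integer $j$ in unary, followed by its index among the neighbors of $u$ in $E_{2^j}(Q)$. Here $Q$ is the global sample. This takes $O(j)$ bits per point.
- *Local* mode is the same, with $Q$ the local sample.

We pad every non-local fence to at least $\ell$ bits. A code without local fences needs no context.

We allow only contexts of the following form. Take a frame $F_0$ with a code of at most $B$ bits and no local fence. With at most $L$ further bits, list some representatives on $\mathcal P(F_0)$ of the family of all input disks and circumdisks, and assign a multiple of $\delta$ to each resulting class of $\mathcal P(F_0)$. The context is zero outside $\mathcal P(F_0)$.

Let $\mathfrak F$ consist of all frames that have a code of at most $2B$ bits in an allowed context. It has $2^{O(B)}=n^{O(1/\varepsilon)}$ members, and we compute it by decoding all bit strings of these lengths.

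### 3.4. Splitting a region

We grow a hierarchy from its root. The interior of each leaf is a face of the plane graph of all fences. Some leaves are *discarded*, and the others are called *regions*. Each region has a context, specified in Section 3.5. A point is *live* if it belongs to $\mathcal P(R)$ for some region $R$. By Lemma 2.3(a), live points lie in no witness.

Initially $\mathcal C'=\mathcal C^*$. During the construction, we delete disks from $\mathcal C'$ and *give up* points of $S$. We also maintain a growing set of *listed* disks, initially empty.

#### 3.4.1. Draws

A *draw at scale $\sigma$* is given by a seed and a function $\lambda$ from the live points to $[0,1]$. Its *guards* are the live points with $U_p\le\lambda(p)/\sigma$. Each guard is declared *cheap* or *expensive*, subject to two rules.

- **(D1)** A cheap guard belongs to the local sample of its region's context. The unlisted disks of $\mathcal C'$ containing it have total value at most $8\sigma$.
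- **(D2)** An expensive guard belongs to $S$.

The Delaunay triangulation of the posts and guards contains all fences, so it triangulates every region. A region may *adopt* its part of this triangulation. Different leaves may hold parts of different draws. Together these parts still form a Delaunay triangulation, because every edge is locally Delaunay.

Consider an edge inside a region. If neither opposite vertex lies in its diametral disk, we use that disk as its witness. Otherwise we use the circumdisk through the opposite vertex that does. By (G1), the witness is contained in the union of the circumdisks of the two adjacent triangles. Thus making the edge a fence preserves validity. By (G3), each vertex is the apex of $O(1)$ edges.

**Lemma 3.4.** *For every draw, we can assign lengths $b(v)=O(L)$ to the guards with the following properties. An edge $uv$ between guards, whose apex is absent or is a guard, can be written in $b(u)+b(v)$ bits. Local mode is used only if $u$ and $v$ are cheap. Moreover,*
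$$\sum_vb(v)^2=O\big(m_{\rm loc}+\ell^2m_{\rm exp}+m_{\rm glob}/L^2\big).$$
*Here $m_{\rm loc}$ is the total size of the local samples that contain cheap guards, $m_{\rm exp}$ is the number of expensive guards, and $m_{\rm glob}$ is the size of the global sample.*

*Proof.* For $Q'\subseteq Q$, let $X_j$ be the exceptional set of Lemma 3.1 for $k=2^j$. Define the *level* of a point as one plus the largest $j$ such that $X_j$ contains it, or as one if there is no such $j$. Every Delaunay edge of $Q'$ belongs to $E_{2^j}(Q)$, where $j$ is the larger level of its ends. Levels are at most $L+1$, and $O(|Q|/2^j)$ points have level at least $j$.

Define global levels by taking $Q$ to be the global sample and $Q'$ the set of all guards. Define local levels, for each context, by taking $Q$ to be its local sample and $Q'$ its cheap guards. Put
$$b_0(v)=\begin{cases}L&\text{if the global level of $v$ exceeds }4\ell,\\ \ell&\text{otherwise, if $v$ is expensive},\\ \text{the local level of }v&\text{otherwise.}\end{cases}$$
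These numbers satisfy the claimed bound on the sum of squares.

Write an edge in local mode if its ends and its apex are all cheap, and in global mode otherwise. The number of bits is at most a constant times the sum of $b_0$ over these points. Let $b(u)$ be a suitable constant times the largest value of $b_0$ among $u$ and the guards that are apexes of edges at $u$. Each guard is an apex $O(1)$ times, so $\sum b^2=O(\sum b_0^2)$. □

#### 3.4.2. Charges

At the time of a draw, each triangle $T$ receives a *weight* $s(T)$. This is $\sigma$ plus the number of live points of $S\cap D_T$ that have not been given up. To *pay for* $T$ means the following.

1. Give up the live points of $S$ in $D_T$ and at the vertices of $T$.
2. Delete from $\mathcal C'$ the unlisted disks containing a cheap vertex of $T$, and give up their points of $S$.
3. Record a *charge* of $s(T)$, and set $s(T)=0$.

By (D1), each unit of charge accounts for at most $27$ newly given-up points. We always pay for both triangles adjacent to a new fence. Together with (D2), this ensures the following.

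- **(P)** A post that was a cheap guard lies in no unlisted disk of $\mathcal C'$. Any other post lies in at most one disk of $\mathcal C'$.

For a region $R$, put $\mu(R)=\sum_{T\subseteq R}s(T)^2$. When we discard $R$, we pay for all its triangles. Scales will only decrease, so at scale $\sigma$ this has charge at most $\mu(R)/\sigma$.

Let $c_1$ be a large constant, fixed before $c_0$. A region is *splittable* if its code has at most $B$ bits and its guards satisfy $\sum b(v)^2\le(B/c_1)^2$. It is *ready at scale $\sigma$* if, in addition, $\mu(R)\le(\sigma B)^2$.

**Lemma 3.5.** *At charge $O(\sqrt{\mu(R)})$, a splittable region $R$ can be replaced by at most four splittable regions $R'$ with $\mu(R')\le\frac34\mu(R)$. This adds at most two levels to the hierarchy, and every new frame has a code of at most $2B$ bits.*

*Proof.* Whenever a region to be cut is a single triangle, we discard it, at charge at most $\sqrt{\mu(R)}$. We describe one cut of any other region whose code has at most $2B$ bits.

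Glue its triangles along the edges that are not fences. The result is a sphere with holes. We keep the boundary of each hole coded as a concatenation of arcs, so there are $O(B/L)$ holes. Shrink each hole to a vertex. Then, for every guard adjacent to a post, contract one edge joining it to a post. We obtain a multigraph $H$ as in Lemma 3.2, whose faces correspond to the triangles.

Call the vertices arising from holes *big*, and give them length $b=L$. For each vertex $v$, let $t(v)$ be the largest weight of an incident triangle. Then
$$\|b\|=O(B/c_1+\sqrt{BL}),\qquad \|t\|=O(\sqrt{\mu(R)}).$$
Apply Lemma 3.2 with costs $b/\|b\|+t/\|t\|$, omitting the second term if $t=0$. The edge weights are specified below. The resulting cycle has total length $O(\|b\|)$ and total $t$-value $O(\|t\|)$.

At each big vertex, expand the cycle by at most two contracted edges. The expanded cycle visits each hole at most once and cuts the region in two. Make its edges fences and pay for the adjacent triangles. The charge is $O(\sqrt{\mu(R)})$.

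Write the $O(1)$ new fences at each big vertex in full mode. Every other new fence joins two guards that are adjacent to no post. Its apex, if any, is therefore a guard, and Lemma 3.4 applies. We need one new header, plus $O(1)$ for each big vertex on the cycle. Thus each child's code consists of its share of the old code and $O(\|b\|)$ further bits.

For the first cut, place $s(T)^2$ on an edge of $H$ bounding $T$, for every triangle $T$. If that edge lies on the cycle, then $T$ is paid for. Hence both children have $\mu\le\frac34\mu(R)$.

Now cut each child again. This time, place the number of bits of each fence, including the header of an arc that it starts, on an edge of $H$ bounding its triangle. Such an edge is incident to a big vertex and receives $O(L)$ bits. So the edges of the cycle carry only $O(\|b\|)$ bits.

For large $c_1$ and $c_0$, the $O(\|b\|)$ terms of one cut total at most $B/10$. The children therefore have codes of at most $1.1B$ bits. The grandchildren have codes of at most $\frac34(1.1B)+0.1B<B$ bits. □

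### 3.5. Estimating the density of $S$

Contexts change only during an operation called a *reset*. The *pieces* are the regions present at the end of the last reset. Initially, $\Delta$ is the only piece. We maintain the following invariant.

- **(I)** Every piece $R$ has a code of at most $B$ bits without local fences, and at most $\kappa=\ell^{72}$ listed disks meet $\mathcal P(R)$.

The *cells* are the classes of these sets $\mathcal P(R)$ with respect to the listed disks. For $p$ in a cell $Z$, put $\rho(p)=|S\cap Z|/|Z|$, and put $\rho=0$ elsewhere.

In each piece, replace the listed disks that meet it by representatives, and round the densities down to multiples of $\delta$. Any new class gets density zero. There are $O(\kappa^2)$ classes, so this gives an allowed context, which all descendants of the piece use until the next reset.

Let $\pi$ be the sum of these contexts, and put $\gamma=\ell^{-2}$. By Lemma 2.2,
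$$\sum_p|\pi(p)-\rho(p)|\le(\kappa+1)\delta n\le\gamma\,\mathrm{OPT}/2. \tag{1}$$
In particular, $\pi(\mathcal P)\le2\,\mathrm{OPT}$.

Fix a scale $\sigma\le\mathrm{OPT}$ and put $N=\mathrm{OPT}/\sigma$. Let $\nu(X)$ be the number of live points of $S\cap X$. A disk of $\mathcal C'$ is *heavy* if its value is at least $\sigma$.

A *test family* is a family $\mathcal W$ of at most $3N$ disks with $\sum_{W\in\mathcal W}\nu(W)\le\mathrm{OPT}/\gamma$. Each member must be an unlisted disk of $\mathcal C'$ or a circumdisk containing no post. A *test set* is a union of classes of live points with respect to a test family. The construction is *regular* if both of the following hold.

- **(R1)** The unlisted heavy disks have total value at most $\gamma\,\mathrm{OPT}$.
- **(R2)** Every test set $Y$ satisfies $|\nu(Y)-\pi(Y)|\le\gamma\,\mathrm{OPT}$.

**Lemma 3.6.** *If the construction is regular and has $O(N)$ fences, then some draw at scale $\sigma$ satisfies $\sum b(v)^2=O(N)$ and $\sum s(T)^2=O(\sigma^2N)$.*

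*Proof.* Call a live point *bad* if the unlisted disks of $\mathcal C'$ containing it have total value more than $8\sigma$. We first bound the $\pi$-mass of the bad points.

Take all unlisted heavy disks. Take every other unlisted disk of $\mathcal C'$ independently, with probability equal to its value divided by $\sigma$. Let $Y_1$ consist of the live points that lie in a chosen heavy disk or in two chosen disks. By Chebyshev's inequality, a bad point misses $Y_1$ with probability at most $8/49$. By Markov's inequality, some outcome has at most $3N$ disks and puts at least half of the bad mass in $Y_1$.

For this outcome, $Y_1$ is a test set, and $\nu(Y_1)\le\gamma\,\mathrm{OPT}$ by (R1). By (R2), the bad points therefore have $\pi$-mass at most $4\gamma\,\mathrm{OPT}$. Let $\pi'$ be $\pi$ restricted to the live points that are not bad.

Start with $Y_2=\emptyset$. While some circumdisk $W$ containing no post satisfies
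$$\nu(W\setminus Y_2)>2\pi'(W)+\gamma\nu(W)+\sigma,$$
add its live points to $Y_2$. Summing these inequalities shows that the disks used form a test family, and that
$$\nu(Y_2)\ge2\pi'(Y_2)\ge2\big(\nu(Y_2)-5\gamma\,\mathrm{OPT}\big).$$
Hence $\nu(Y_2)\le10\gamma\,\mathrm{OPT}$.

On the live points, put $\lambda=\max\{\pi',\gamma\mathbf 1_S,\mathbf 1_{S\cap Y_2}\}$. Then $\lambda(\mathcal P)=O(\mathrm{OPT})$, and every circumdisk $W$ containing no post satisfies $\nu(W)\le4\lambda(W)+\sigma$. Declare a guard cheap if $U_p\le\pi'(p)/\sigma$. Rules (D1) and (D2) hold.

For a random seed, Lemma 3.3 with $x=\lambda/\sigma$ gives $\mathbb E\sum s(T)^2=O(\sigma^2N)$. Also,
$$\mathbb E\,m_{\rm loc}\le2N,\qquad \mathbb E\,m_{\rm exp}\le11\gamma N,\qquad \mathbb E\,m_{\rm glob}\le n/\sigma=O(LN).$$
Some seed meets all four bounds within a factor of five. Lemma 3.4 completes the proof. □

**Lemma 3.7** (reset)**.** *Suppose that all regions are ready at scale $2\sigma$, and that there are $O(N)$ fences, at most $N/\ell^{57}$ of them local. Let $\mathcal W$ consist of a test family, possibly empty, and all unlisted heavy disks. At charge $O(\mathrm{OPT}/\ell^7)$, and by adding $O(L)$ levels, we can ensure the following for every region $R$: it is ready at scale $\sigma$, it has no local fence, and at most $2\ell^{66}$ disks of $\mathcal W$ meet $\mathcal P(R)$.*

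*Proof.* Give up the live points of $S$ that lie in more than $\ell^9$ disks of $\mathcal W$, at charge one each. There are $O(\mathrm{OPT}/\ell^7)$ of them.

Put $\lambda=\ell^{-9}$ on the other live points of $S$, and $\lambda=0$ elsewhere. Declare all guards expensive. By Lemmas 3.3 and 3.4, some seed gives
$$\sum b(v)^2=O(N/\ell^7),\qquad\sum s(T)^2=O(\ell^{18}\sigma^2N).$$
Only $O(N/(\ell^7B^2))$ regions would fail to be splittable under this draw. Discard them using their old triangulations, at charge at most $4\sigma B^2$ each. All other regions adopt the draw.

Apply Lemma 3.5 until every region has $\mu\le\ell^{50}\sigma^2$. This adds $O(L)$ levels. Distribute the charge for splitting $R$ by assigning $O(s(T)^2/\sqrt{\mu(R)})$ to each of its triangles $T$. Since $\mu$ decreases geometrically, each triangle receives $O(s(T)^2/(\ell^{25}\sigma))$ in all. The total charge is $O(\mathrm{OPT}/\ell^7)$.

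Finally, discard every region that has a local fence, more than $\ell^{57}$ fences, or more than $\ell^{57}$ admissible disks in $\mathcal W$. There are still $O(N)$ fences, since each new one borders a triangle paid for at charge at least $\sigma$. By Lemma 2.3, each of the $O(N)$ disks of $\mathcal W$ is admissible for at most one region. So we discard $O(N/\ell^{57})$ regions, at charge at most $\ell^{50}\sigma$ each.

A disk of $\mathcal W$ that meets a remaining set $\mathcal P(R)$ is either admissible for $R$ or contains one of its at most $\ell^{57}$ posts. An old post lies in at most one disk of $\mathcal W$, by (P) and the definition of a test family. A new post lies in at most $\ell^9$. □

At the end of a reset, we list all disks of $\mathcal W$ and recompute the pieces, cells and contexts. If (R2) failed, we always use a test family that witnesses the failure.

**Lemma 3.8.** *Failures of regularity cause $O(\ell^5)$ resets in total. Invariant (I) holds throughout, even after one additional reset.*

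*Proof.* A failure of (R1) lists disks of total value more than $\gamma\,\mathrm{OPT}$. This happens at most $1/\gamma$ times.

For (R2), consider the potential
$$\Phi=\sum_{\text{cells }Z}|S\cap Z|\ln\frac{|Z|}{|S\cap Z|}\ge0.$$
By Lemma 2.2, initially $\Phi=O(\ell\cdot\mathrm{OPT})$. Splitting the cells into parts $Z'$ decreases $\Phi$ by
$$\sum_{Z'}|S\cap Z'|\ln\frac{|S\cap Z'|}{\rho(Z')}.$$
This is the relative entropy of two measures with the same total mass, which is at most $\mathrm{OPT}$. In particular, it is non-negative.

If a test set $Y$ violates (R2), then (1) gives $\big||S\cap Y|-\rho(Y)\big|\ge\gamma\,\mathrm{OPT}/2$. By Pinsker's inequality, splitting the cells along $Y$ decreases $\Phi$ by at least $\gamma^2\mathrm{OPT}/2$. The new cells arise from these parts by further splitting and by dropping parts, and neither operation increases $\Phi$. So (R2) fails $O(\ell/\gamma^2)=O(\ell^5)$ times.

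By Lemma 3.7, each reset adds at most $2\ell^{66}$ listed disks meeting a given piece. Hence (I) holds by induction. □

### 3.6. Proof of Lemma 2.4

Let $\sigma_0$ be the largest power of two not exceeding $\mathrm{OPT}$. We begin with the single region $\Delta$, with no guards and with weight $2\sigma_0+\mathrm{OPT}$. It is ready at scale $2\sigma_0$.

We perform one *phase* for each $\sigma=\sigma_0,\sigma_0/2,\ldots,1$. At its start, all regions are ready at scale $2\sigma$, and we mark them as *waiting*. While some region is waiting, we perform the following *round*.

1. If the construction is not regular, perform a reset and end the phase.
2. Otherwise, take a draw from Lemma 3.6. Every waiting region that would be ready at scale $\sigma$ under this draw adopts it and stops waiting.
3. Split every other waiting region by Lemma 3.5, using its old triangulation. The resulting regions are waiting. Discard those with $\mu=0$, at no charge.

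At the end of the phase, all regions are ready at scale $\sigma$. After the last phase, we perform one more reset with $\sigma=1$. The remaining regions are the final leaves.

**The charge.** By Lemma 3.6, each round splits $O(N/B^2)$ regions. In round $j=0,1,\ldots$, every waiting region has $\mu\le(3/4)^j(2\sigma B)^2$. Nonzero weights are at least $\sigma$, so a phase has $O(\log B)=O(\ell)$ rounds. Apart from a possible reset, its charge is
$$\sum_{j\ge0}O(N/B^2)\cdot(3/4)^{j/2}\sigma B=O(\mathrm{OPT}/B).$$
There are at most $L+1$ phases and $O(\ell^5)$ resets. The total charge is therefore $O(L/B+\ell^{-2})\mathrm{OPT}$. The hidden constant does not depend on $c_0$, so this is at most $\varepsilon\,\mathrm{OPT}/108$ for large $c_0$ and $n$.

**The number of fences.** We verify the hypotheses of Lemmas 3.6 and 3.7 by induction. In phase $\sigma$, the charge so far is at most $\mathrm{OPT}$. Every added fence borders a triangle paid for at charge at least $\sigma$. So there are at most $3N+3$ fences.

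Resets create no local fences, and each split creates $O(B)$ fences. Summing over the rounds of this and all earlier phases, we find $O(\ell N/B)$ local fences. This is at most $N/\ell^{57}$.

**The required properties.** The hierarchy has height $O(L\ell+L\ell^5)=O(L^2)$. All its frames belong to $\mathfrak F$, by Lemma 3.5 and (I).

For (i), consider the moment when $F$ is created. At most $\kappa$ listed disks meet $\mathcal P(F)$. By (P), a post in an unlisted disk of $\mathcal C'$ was not a cheap guard, and it lies in only one such disk. All fences at this post are non-local, and $F$ has at most $2B/\ell$ non-local fences. Thus (i) holds with $g=\lceil\kappa+4B/\ell\rceil=O(L/(\varepsilon\ell))$.

For (ii), every disk of $\mathcal C'$ is heavy when $\sigma=1$, so the last reset lists them all. The bound follows from (I).

For (iii), a point of $S$ is given up whenever it stops being live or its disk is deleted. At most $27\varepsilon\,\mathrm{OPT}/108=\varepsilon\,\mathrm{OPT}/4$ points are given up. □

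## 4. Proofs of key lemmas

### 4.1. Proof of Lemma 3.1

Put $m=|Q|$. For $k\le m$, we construct a graph $E$ on $Q$ with $k^{O(1)}m$ edges and the following property.

- **(∗)** If $M$ is a matching of Delaunay edges of a subset of $Q$, and $M\cap E=\emptyset$, then $|M|=O(m/k)$.

This suffices. Remove the edges at the $\lceil m/k\rceil$ vertices of largest degree, which leaves maximum degree $k^{O(1)}$. For any $Q'$, these vertices and the ends of a maximal $M$ cover all missing Delaunay edges. Then replace $k$ by a constant multiple, using the complete graph if that multiple exceeds $m$.

#### 4.1.1. The graph

Let $G$ join two points of $Q$ if their diametral disk contains at most $k$ points of $Q$. In a random sample of rate $1/(k+1)$, each such pair is a Delaunay edge with probability $\Omega(k^{-2})$. The sample has $O(m/k)$ Delaunay edges in expectation, so $G$ has $O(km)$ edges [8]. Delete the edges at the $O(m/k)$ vertices of degree greater than $k^2$.

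A *cluster* is a set of at most $c_2$ points that is connected in the remaining graph $G$, where $c_2$ is a large constant. There are $k^{O(1)}m$ clusters, and each point belongs to $k^{O(1)}$ of them. Two points are *close* if they lie in a common cluster.

Let $A$ be a cluster and $u\in A$. A point $z\in Q\setminus A$ *touches $A$ at $u$* if, for some $z'$ close to $z$, the circumdisk of $z,z',u$ contains no point of $A$.

The graph $E$ contains all close pairs. In addition, consider every cluster $A$, all $u_1,u_2,u_3\in A$ with $u_1\ne u_2$, and each side of the line $u_1u_2$.

1. Take the points $z$ on that side that touch $A$ at both $u_1$ and $u_3$.
2. Sort them by increasing inclusion, on that side, of the circumdisks of $u_1,u_2,z$.
3. For each of the first $k^{c_3}$ points $z$, join all points of $A$ to $z$ and to the points close to $z$.

Here $c_3$ is a constant chosen after $c_2$. The construction takes polynomial time and gives $k^{O(1)}m$ edges.

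#### 4.1.2. Finding many parallel edges

Let $M$ be as in (∗), and let $Q'$ be its set of ends. The edges of $M$ are Delaunay edges of $Q'$. We may assume that $|Q'|\ge144$. Let $\mathcal T$ be a minimum spanning tree of $Q'$. We include a proof of the following standard facts.

**Lemma 4.1.** *The tree $\mathcal T$ has bounded degree. The diametral disks of its edges contain no point of $Q'$, and each point of the plane lies in $O(1)$ of them.*

*Proof.* The first two claims follow from (G3) by exchanging one edge. For the third, suppose that $o$ lies in the diametral disks of distinct tree edges $ab$ and $cd$, with $|ab|\ge|cd|$. If $a,c$ share a cone at $o$, and $b,d$ also share one, then $|ac|,|bd|<|ab|$. One of $ac$ and $bd$ could then replace $ab$ in $\mathcal T$. So each pair of cones accounts for at most one edge. □

In particular, $\mathcal T\cup M$ is a subgraph of the Delaunay triangulation of $Q'$. Partition the vertices of $\mathcal T$ into $r$ subtrees, called *parts*, each with between $144$ and $c_2$ vertices. This is possible because the degree is bounded, and it gives $r\le|M|/72$.

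A part is *good* if all its tree edges belong to $G$, in which case it is a cluster. By Lemma 4.1, all but $O(m/k)$ parts are good. No edge of $M$ lies within a good part. Hence the set $M'$ of edges of $M$ between different parts has size at least $|M|-O(m/k)$. We may assume that $M'\neq\emptyset$.

Contract each part in the connected plane graph $\mathcal T\cup M'$. Call a bounded face a *lens* if its boundary consists of two distinct edges of $M'$. By Euler's formula, the faces of length at least three have total length at most $6r$. Any other face that is not a lens is the outer face or is incident to one of the $r-1$ remaining tree edges. So the faces that are not lenses have total length at most $10r$.

The lenses therefore link the edges of $M'$ into at most $5r$ chains of parallel edges. Cut these chains into disjoint groups of six consecutive edges. This gives at least $|M'|/6-5r$ groups. Each part occurs in $O(1)$ groups, so at least
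$$|M|/12-O(m/k) \tag{2}$$
groups join two good parts.

For each such group, undo the contraction and take the union of its five lenses. We call this union a *strip*. The strips have disjoint interiors.

#### 4.1.3. Counting the strips

Let $\Sigma$ be a strip between parts $A$ and $A'$. It is a polygon, possibly with repeated boundary vertices, and has no vertex inside. Its boundary consists of two edges of $M$, a walk in the tree of $A$, and a walk in the tree of $A'$.

The Delaunay edges in $\Sigma$ that join the two walks are linearly ordered. Call them *cross edges*. Two consecutive cross edges bound a triangle, which has type $A$ or $A'$ according to the part containing two of its vertices. The edges of $M$ are disjoint, so each of the five lenses contains both types. Hence some maximal run of triangles of type $A$ is neither the first nor the last such run.

The triangles of this run share a vertex $y\in A'$. Let $u_1y$ and $u_3y$ be its first and last cross edges, and let $T=u_1u_2y$ be its first triangle. The triangles just before and just after the run show that $y$ touches $A$ at $u_1$ and at $u_3$.

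**Lemma 4.2.** *Let $z\in Q\cap D_T$ lie outside $\Sigma$ and outside the diametral disks of the tree edges of $A$ and $A'$. Then one of $u=u_1$ and $u=u_3$ has the following property: every disk with $z$ and $u$ on its boundary that avoids $A$ also avoids $Q'$.*

*Proof.* Walk along a segment from a generic interior point of $T$ to $z$. By (G1) and induction along the walk, every edge $e$ that we cross has the following property: each disk that has the ends of $e$ on its boundary and avoids $Q'$ contains $z$. So $e$ disappears when $z$ is inserted into the Delaunay triangulation.

The tree edges of $A$ and $A'$ survive this insertion, since their diametral disks remain empty. The walk must therefore leave $\Sigma$ through its first or last cross edge. Suppose that it uses the last one, and put $u=u_3$. The other case is symmetric, with $u=u_1$.

Consider the corner of $\Sigma$ at $u$ that contains $uy$. Because a later triangle of type $A$ exists, this corner is bounded on both sides by tree edges of $A$. The walk crosses all cross edges in this corner, so they all disappear. Every other edge in the corner leads to a point of $A$.

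Thus the two surviving edges at $u$ that enclose these cross edges lead to points $a^-,a^+\in A$. All new edges are incident to $z$, so $zua^-$ and $zua^+$ are Delaunay triangles of $Q'\cup\{z\}$. By (G1), a disk with $z$ and $u$ on its boundary that avoids $a^-$ and $a^+$ lies in the union of their circumdisks. It therefore avoids $Q'$. □

The edges of $M$ in $\Sigma$ are not in $E$. Hence at least $k^{c_3}$ points $z$ precede $y$ in the list for $(A,u_1,u_2,u_3)$. They all lie in $D_T$. Since $A$ and $A'$ are good, only $O(k)$ of them lie in diametral disks of tree edges of these parts.

Each remaining $z$ touches $A$ at both $u_1$ and $u_3$. By Lemma 4.2, one of the following holds:

- $z$ lies in $\Sigma$; or
- for some $z'$ close to $z$ and some $u\in A$, the circumdisk of $z,z',u$ avoids $Q'$.

Over all strips, the first case occurs at most $m$ times. For the second, (G1) shows that each close pair $z,z'$ admits at most two such points $u\in Q'$, one on each side of the line $zz'$. The part containing $u$ occurs in $O(1)$ strips. So the second case occurs $k^{O(1)}m$ times, with an exponent independent of $c_3$.

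For large $c_3$, there are therefore $O(m/k)$ strips. By (2), $|M|=O(m/k)$. This proves (∗) and Lemma 3.1. □

### 4.2. Proof of Lemma 3.2

We adapt the argument of Alon, Seymour and Thomas [2] to vertex costs. Normalize so that the total weight is one and $\|c\|\le1$. Give each edge $uv$ the length $(c(u)+c(v))/2$, so that the length of a cycle equals its cost.

Suppose that the lemma fails. Then every cycle of cost at most $20$ has a *heavy side*, whose interior has weight more than $3/4$. Its other side, including the cycle, has weight less than $1/4$. Such cycles exist, because every face boundary is an edge-disjoint union of cycles. Choose one, $C$, whose heavy side $J$ is minimal under inclusion.

A path through $J$ between distinct vertices of $C$ creates two new cycles. At least one of them costs more than $20$. Otherwise, by minimality, $J$ would have weight less than $1/2$. It follows that no path through $J$ is shorter than the distance between its ends along $C$.

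It also follows that $C$ costs more than $19$. To see this, take a face in $J$ incident to an edge of $C$. If its boundary contains a path as above, then that path has at most one inner vertex, which proves the claim. Otherwise its boundary consists of $C$ and at most two further cycles. Each of these bounds weight less than $1/4$, which contradicts the heaviness of $J$.

Fix $v\in C$, and let $v'$ be the vertex of $C$ nearest to the point opposite $v$. Let $d$ denote distance from $v$ in the closure of $J$, so $d(v')>9$. For $t\in[2,3]$, the set
$$X_t=\{u:|d(u)-t|\le c(u)/2\}$$
meets every path from $v$ to $v'$ in that closure. Since $\int_2^3c(X_t)\,dt\le\|c\|^2\le1$, some $X_t$ costs at most one.

Any two vertices on a face are adjacent, so $X_t$ contains a path joining the two arcs of $C$ between $v$ and $v'$. This path has length at most one. Its ends lie on opposite sides of $v$, each at distance between $3/2$ and $7/2$ from $v$. They are thus at distance at least three along $C$, a contradiction. □

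### 4.3. Proof of Lemma 3.3

This is the Clarkson–Shor argument [8] with limited independence [17]. Round each $x(p)$ down to a multiple of $1/q$. This changes no sample, and changes each $x(D_T)$ by at most one.

Consider the triples $T$ whose circumdisk avoids $A$. Let $x_T$ be the product of $x(p)$ over the vertices of $T$ outside $A$. For $y\ge1$, add each point $p$ to $A$ independently with probability $x(p)/(2y)$. A triple with $x(D_T)\le y$ becomes a Delaunay triangle with probability at least $x_T/(16y^3)$. Hence
$$\sum_{T:\,x(D_T)\le y}x_T=O\big(y^3(|A|+x(\mathcal P))\big).$$

Now use a random seed, and condition on the vertices of $T$ being sampled. The other points remain $12$-wise independent. A sum of $12$-wise independent indicators with mean $y\ge1$ vanishes with probability $O(y^{-6})$ [5]. So $T$ is a Delaunay triangle with probability $O(x_T(1+x(D_T))^{-6})$.

Group the triples by powers of two of $1+x(D_T)$. The expectation is then at most
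$$O(|A|+x(\mathcal P))\sum_{j\ge0}2^{2j}\,2^{3j}\,2^{-6j}=O(|A|+x(\mathcal P)).\qquad\square$$

## 5. Weighted version and squares

**Theorem 5.1.** *For every fixed $\varepsilon>0$, the weighted unique coverage problem has a deterministic polynomial-time $(1+\varepsilon)$-approximation algorithm when the objects are disks of arbitrary radii, and also when they are axis-parallel squares of arbitrary sizes.*

*Proof.* We first remove the profits. Let $w$ be the largest profit of a point covered by some object, so $\mathrm{OPT}\ge w$. We may assume $w>0$. Round all profits down to multiples of $\varepsilon w/n$, and replace each covered point by the corresponding number of copies. This gives at most $n^2/\varepsilon$ points and loses at most $\varepsilon\,\mathrm{OPT}$. After rescaling $\varepsilon$, Theorem 2.1 proves the claim for disks.

For squares, first enlarge them slightly so that no point lies on a boundary. For $0<\eta<1$, the set
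$$K=\{(x,y):|x|,|y|<1,\ (1-x^2)(1-y^2)>\eta\}$$
is centrally symmetric, smooth and strictly convex. For a small $\eta$ of polynomial bit length, we can replace each square by the corresponding translated and scaled copy of $K$ without changing any incidence.

Now repeat the proof with these copies as disks, measuring distances in the norm defined by $K$. The diametral disk of $ab$ is the copy centered at the midpoint of $ab$ with $a$ and $b$ on its boundary. For such a norm, three non-collinear points have a unique circumdisk, two boundaries meet at most twice, and (G1) and the standard Delaunay properties hold [4]. We check the remaining geometric facts.

For (G2), if the boundaries cross, use the line through the two crossing points. If the disks are disjoint, use a separating line. If they are nested, use a constant function or their common tangent. Convexity and (G2) imply that the VC-dimension is at most three.

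For (G3), divide the boundary of $K$ into $O(1)$ arcs, each of diameter less than one in the norm, and take the cones over them. Both claims then follow from the triangle inequality.

Finally, every geometric test made by the algorithm is a first-order formula over the reals with rational coefficients, bounded degree and a bounded number of variables. It can therefore be decided in polynomial time. □

## 6. Conclusion

Unique coverage admits a PTAS for disks and for axis-parallel squares, without any assumption on their sizes or overlaps. The proof rests on two facts: an optimal solution uniquely covers an $\Omega(1/\log n)$ fraction of the coverable points, and most Delaunay edges of a large subset can be predicted without knowing the subset. The constants are very large, and we have not tried to reduce them.

Our scheme does not cover the budgeted problem, which Ito et al. [15] solve for unit squares, because Lemma 2.2 fails when objects have costs. It also does not cover general pseudo-disks, because Lemma 3.1 uses a metric through the minimum spanning tree. We leave these two cases open, together with the existence of an efficient PTAS for objects of arbitrary sizes.

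## References

[1] Adamaszek, A., Har-Peled, S., Wiese, A.: Approximation schemes for independent set and sparse subsets of polygons. J. ACM 66(4) (2019)

[2] Alon, N., Seymour, P., Thomas, R.: Planar separators. SIAM J. Discrete Math. 7, 184–193 (1994)

[3] Arora, S.: Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. J. ACM 45, 753–782 (1998)

[4] Aurenhammer, F., Klein, R., Lee, D.-T.: Voronoi Diagrams and Delaunay Triangulations. World Scientific, 2013

[5] Bellare, M., Rompel, J.: Randomness-efficient oblivious sampling. Proc. FOCS 1994, pp. 276–287 (1994)

[6] Chan, T.M., Hu, N.: Geometric red-blue set cover for unit squares and related problems. Comput. Geom. 48, 380–385 (2015)

[7] Chaplick, S., De, M., Ravsky, A., Spoerhase, J.: Approximation schemes for geometric coverage problems. Proc. ESA 2018; arXiv:1607.06665

[8] Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4, 387–421 (1989)

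[9] Demaine, E.D., Feige, U., Hajiaghayi, M.T., Salavatipour, M.R.: Combination can be hard: approximability of the unique coverage problem. SIAM J. Comput. 38, 1464–1483 (2008)

[10] Djidjev, H.N.: Partitioning planar graphs with vertex costs: algorithms and applications. Algorithmica 28, 51–75 (2000)

[11] Erlebach, T., van Leeuwen, E.J.: Approximating geometric coverage problems. Proc. SODA 2008, pp. 1267–1276 (2008)

[12] Frieze, A., Kannan, R.: Quick approximation to matrices and applications. Combinatorica 19, 175–220 (1999)

[13] Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 217–232 (1995)

[14] Ito, T., Nakano, S.-i., Okamoto, Y., Otachi, Y., Uehara, R., Uno, T., Uno, Y.: A 4.31-approximation for the geometric unique coverage problem on unit disks. Theoret. Comput. Sci. 544, 14–31 (2014)

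[15] Ito, T., Nakano, S.-i., Okamoto, Y., Otachi, Y., Uehara, R., Uno, T., Uno, Y.: A polynomial-time approximation scheme for the geometric unique coverage problem on unit squares. Comput. Geom. 51, 25–39 (2016)

[16] Klein, P.N., Mozes, S., Sommer, C.: Structured recursive separator decompositions for planar graphs in linear time. Proc. STOC 2013, pp. 505–514 (2013)

[17] Mulmuley, K.: Randomized geometric algorithms and pseudorandom generators. Algorithmica 16, 450–463 (1996)

[18] Mustafa, N.H., Raman, R., Ray, S.: Quasi-polynomial time approximation scheme for weighted geometric set cover on pseudodisks and halfspaces. SIAM J. Comput. 44, 1650–1669 (2015)

[19] Mustafa, N.H., Ray, S.: Improved results on geometric hitting set problems. Discrete Comput. Geom. 44, 883–895 (2010)

[20] van Leeuwen, E.J.: Optimization and approximation on systems of geometric objects. Ph.D. Thesis, University of Amsterdam, 2009
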